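# Exactness of SOS relaxations at linear order for sensor networks and polynomial systems with finitely many complex solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that if real polynomials of degree at most $d$ in $N\ge2$ variables have finitely many common complex zeros, then the moment form of the sum of squares (SOS) relaxation is exact at order $Nd+1$. Nothing is assumed about multiplicities or zeros at infinity, although Nullstellensatz certificates may then need exponential degree. For a noiseless planar network with $m$ sensors and finitely many complex realizations, such as a generic uniquely localizable network, order $4m+1$ recovers the convex hull of the realizations and makes the trace test necessary and sufficient. This order is optimal up to a constant factor. We also show that the converse of the trace test fails for the sparse-SOS relaxation, which answers a question of Gouveia and Pong.

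**Keywords** Sensor network localization · Sum of squares relaxation · Finite convergence · Frobenius map · Individual trace

## 1 Introduction

A planar network has *sensors* at unknown positions $x_1,\dots,x_m\in\mathbb R^2$ and *anchors* at known positions $x_{m+1},\dots,x_n$. A distance $d_{ij}$ is measured along each edge in a set $\mathcal A$, and one wants to solve

$$h_{ij}(x):=\|x_i-x_j\|^2-d_{ij}^2=0\qquad\forall (i,j)\in\mathcal A. \tag{1}$$

The problem is *noiseless* if the true positions $x^{\rm true}$ solve (1). Real solutions are called *realizations*, and complex solutions of the same polynomial equations are called *complex realizations*. A network with exactly one realization is *uniquely localizable*.

The semidefinite programming (SDP) relaxation of Biswas and Ye [2] is exact only when no second realization exists in any dimension [27]. Gouveia and Pong [8] proved that, without noise, Nie's SOS relaxation [24] is at least as strong. They found numerically, to their surprise, that it can also exclude realizations of higher dimension. Nie's relaxation is the order two member of a hierarchy. Their observation raises the question of how high the order must be before only the planar realizations remain.

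The linear bounds that we know for such hierarchies need hypotheses at infinity, and (1) always has a large set of solutions there. The general bounds that we know are exponential in the number of variables. We remove the hypotheses at infinity altogether: *for equations of degree at most $d$ in $N\ge2$ variables with finitely many complex solutions, order $Nd+1$ is exact* (Theorem 2). The reason is an algebraic fact, valid over every field, which we prove using the Frobenius map (Theorem 1).

For noiseless networks with finitely many complex realizations, the worst-case order is therefore $\Theta(m)$ (Theorems 3 and 5). A version for single sensors allows the rest of the network to flex (Theorem 4). We also settle the converse of the trace test, left open in [8, Sect. 5] (Theorem 6).

Section 2 fixes notation, and Sect. 3 describes the relaxations and earlier work. The algebraic theorem is proved in Sect. 4 and applied in Sect. 5. Individual sensors are treated in Sect. 6, and Sect. 7 contains two examples.

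## 2 Notation

Throughout, $N\ge2$, $d\ge1$ and $z=(z_1,\dots,z_N)$. For a field $K$, the space of polynomials of degree at most $k$ is $K[z]_k$. Given $h=(h_1,\dots,h_r)$ in $K[z]_d$, we write $I(h)$ for the ideal they generate and $Z(h)$ for their common zeros over the algebraic closure of $K$. A finite set may be empty.

For real $h$ and $k\ge d$, let $\mathcal F_k(h)$ be the set of linear functionals $L$ on $\mathbb R[z]_{2k}$ such that

$$L(1)=1,\qquad L(g^2)\ge0\quad\forall g\in\mathbb R[z]_k,\qquad L(h_i^2)=0\quad\forall i. \tag{2}$$

The moment matrix $M_t(L)$ is the matrix of the form $(f,g)\mapsto L(fg)$ on $\mathbb R[z]_t$. The middle condition in (2) says that $M_k(L)\succeq0$.

We extend $L$ complex linearly, write $\bar w$ for $w$ with conjugated coefficients, and set
$$\mathcal K(L):=\{w\in\mathbb C[z]_k: L(w\bar w)=0\}.$$
By the Cauchy–Schwarz inequality, $\mathcal K(L)$ is a subspace and

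$$L(wg)=0\qquad\forall w\in\mathcal K(L),\ g\in\mathbb C[z]_k. \tag{3}$$

In a network, we assume that every sensor is joined to an anchor by a path. The set of realizations is $\mathcal P$. The network is *generic* if the coordinates of the anchors and of $x^{\rm true}$ are algebraically independent over $\mathbb Q$. The graph $\mathcal G^+$ is obtained from the network by adding all edges between anchors.

## 3 Convex relaxations and their convergence

### 3.1 SOS type relaxations

Let $p=\sum_{(i,j)\in\mathcal A}h_{ij}^2$, a polynomial in $N=2m$ variables. For $k\ge2$, the moment form of the SOS relaxation of order $k$ is

$$\min_L\ L(p)\qquad\text{s.t.}\quad L(1)=1,\quad M_k(L)\succeq0. \tag{4}$$

Nie's relaxation is the case $k=2$. We denote the solution set by $\mathcal S_k$. A solution $L$ assigns to sensor $i$ the position $L(x_i)\in\mathbb R^2$ and the *individual trace*

$$\mathrm{Tr}_i(L):=L(\|x_i\|^2)-\|L(x_i)\|^2\ge0 .$$

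In the noiseless case the optimal value is zero, so $\mathcal S_k=\mathcal F_k(h)$ with $h=(h_{ij})$.

The *sparse-SOS relaxation* of order $k$ applies when each sensor has a sensor neighbor. Here $L$ is defined only on sums of polynomials of degree at most $2k$ that each involve two adjacent sensors. The inequality $L(g^2)\ge0$ is imposed only for polynomials $g$ of degree at most $k$ in two adjacent sensors. The case $k=2$ is the one studied in [8, 24].

### 3.2 Finite convergence

Lasserre's relaxation [17] of the equations $h=0$ requires $L$ to vanish on all multiples of the $h_i$ of degree at most $2k$. Its feasible set lies in $\mathcal F_k(h)$, so our upper bounds apply to it as well.

Finite convergence is due to Laurent [20] when $Z(h)$ is finite, and to Lasserre, Laurent and Rostalski [18] when the set of real zeros is finite. Explicit bounds are known when there are no zeros at infinity [12], or when the equations form a graded basis of their ideal [1]. The corresponding linear bound in elimination theory, due to Macaulay and Lazard [21], allows finitely many zeros at infinity. Bounds of another kind, which use quadratic growth at the minimizers, appear in [28].

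The quadratic parts of (1) all vanish when $x_i=t_i(1,\sqrt{-1})^T$ for $i\le m$. Thus (1) has a projective space of dimension $m-1$ among its solutions at infinity. In such a situation the usual tool is the effective Nullstellensatz [16], whose degrees are exponential. The following standard example, used in [11], shows that this growth is unavoidable for certificates of that type.

**Example 1** Let $N\ge3$ and
$$h_1=z_1z_N-1,\qquad h_j=z_j-z_{j-1}^2\quad(1<j<N),\qquad h_N=z_{N-1}^2.$$
Then $Z(h)=\emptyset$. Suppose that $-1=\sigma+\sum v_jh_j$ with $\sigma$ a sum of squares. Substituting $z_j=t^{2^{j-1}}$ for $j<N$ and $z_N=1/t$ gives $v_N(z(t))\,t^{2^{N-1}}\le-1$. Letting $t\to0$ shows that $\deg v_N\ge2^{N-1}$.

Nevertheless, Theorem 2 will show that $\mathcal F_{2N+1}(h)$ is empty.

## 4 A degree bound for truncated ideals

**Definition 1** A subspace $W\subseteq K[z]_D$ is a *truncated ideal* if $z_lw\in W$ for all $l$ whenever $w\in W$ and $\deg w<D$.

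Such a space contains every multiple of one of its elements, provided the multiple has degree at most $D$. If a combination of its elements drops in degree, it can be multiplied again. This may happen exponentially many times, which is why Example 1 does not contradict the next theorem.

**Theorem 1** *Let $K$ be algebraically closed, and let $W\subseteq K[z]_D$ be a truncated ideal containing $h_1,\dots,h_r\in K[z]_d$.*

(a) *If $Z(h)$ is finite and $D\ge Nd$, then*
$$K[z]_D=W+K[z]_{N(d-1)}\qquad\text{and}\qquad I(h)\cap K[z]_D\subseteq W.$$

(b) *Let $f_1,\dots,f_M\in K[z]_e$, where $e\ge1$, and suppose that $f_1\cdots f_M$ vanishes on $Z(h)$. Suppose also that $f_jg\in W$ implies $g\in W$, for all $j$ and all $g\in K[z]_{D-e}$. If $D\ge(N+1)d+e$, then $1\in W$.*

In (b), the set $Z(h)$ may be infinite, and the bound does not depend on $M$.

The proof adapts two ideas from singularity theory. One is the degree bound for Frobenius roots of Blickle, Mustață and Smith [3], which appears as Lemma 1(d). The other is to move through a long chain of ideals in small steps, as is done with multiplier ideals in [7]. Interpolation bounds for $I(h)$ itself are known [4]. The point of (a) is that the conclusion already holds for $W$.

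Suppose for now that $K$ has positive characteristic, and let $q$ be a power of the characteristic. With $\mathbf 1=(1,\dots,1)$, the Cartier operator is

$$C\Big(\sum_\gamma c_\gamma z^\gamma\Big):=\sum_{\nu\in\mathbb N^N}\big(c_{q\nu+(q-1)\mathbf 1}\big)^{1/q}z^\nu .$$

Taking $q$th powers is additive in $K[z]$. Hence $C$ is additive and

$$C(w^qg)=w\,C(g)\qquad\forall w,g\in K[z]. \tag{5}$$

Put $b(j):=q(j+N+1)-N$, and for $u\in K[z]$ define

$$T_u(j):=\{C(gu):\ g\in K[z],\ \deg(gu)<b(j)\}.$$

By (5), this is a $K$-subspace. It increases with $j$.

**Lemma 1**

(a) *$T_{uv}(j)\subseteq T_u(j)\subseteq T_1(j)=K[z]_j$.*

(b) *If $w\in K[z]_e$, then $w\,T_u(j)\subseteq T_{w^qu}(j+e)$.*

(c) *If $w\in W$ and $w^q$ divides $u$, then $T_u(D)\subseteq W$.*

(d) *If $\deg u<q(s+1)$ and $j\ge s$, then $T_u(j)$ is spanned by $K[z]_{j-s}\cdot T_u(s)$.*

*Proof* The inclusions in (a) are clear. The monomial $z^{q\nu+(q-1)\mathbf 1}$ has degree less than $b(j)$ exactly when $|\nu|\le j$, which gives the equality.

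Part (b) follows from (5) and $b(j)+qe=b(j+e)$. In (c), equation (5) shows that each element of $T_u(D)$ is a multiple of $w$, and its degree is at most $D$ by (a).

For (d), one inclusion follows from (a) and (b). For the other, let $j>s$. The space $T_u(j)$ is spanned by the elements $C(z^\gamma u)$ with $\deg(z^\gamma u)<b(j)$. If all $\gamma_l<q$, then
$$\deg(z^\gamma u)<N(q-1)+q(s+1)=b(s),$$
so the element lies in $T_u(s)$. If some $\gamma_l\ge q$, it lies in $z_lT_u(j-1)$ by (5). Induction on $j$ finishes the proof. □

*Proof of Theorem 1* We begin with a standard reduction. Choose general linear combinations of the $h_i$ one after another. After $j$ choices, each irreducible component of their zero set that is not contained in $Z(h)$ has dimension at most $N-j$. Thus $N+1$ combinations have zero set $Z(h)$, and $N$ combinations have a finite zero set if $Z(h)$ is finite. All these combinations lie in $W\cap K[z]_d$.

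*Step 1: the first assertion of* (a), *for $D=Nd$ and positive characteristic.* We may assume that $r=N$. Set $\delta=N(d-1)=D-N$, so that $\delta+1\le D-1$.

Since $Z(h)$ is finite, $I(h)$ contains a monic polynomial in $z_l$ alone, for each $l$. Divide by these $N$ polynomials and express them through the $h_i$. This gives a constant $E$ such that every $g\in K[z]$ can be written as

$$g=g_0+\sum_{i=1}^Nv_ih_i,\qquad \deg g_0\le E,\qquad \deg(v_ih_i)\le\deg g+E. \tag{6}$$

The size of $E$ is irrelevant, because we now choose $q>E+N$. We claim that

$$T_u(D)\subseteq W+T_u(\delta)\qquad\text{for all } u=h_1^{\alpha_1}\cdots h_N^{\alpha_N},\quad \alpha\in\{0,\dots,q\}^N. \tag{7}$$

We use downward induction on $|\alpha|$. If some $\alpha_i=q$, Lemma 1(c) applies. Otherwise $\deg u\le(q-1)D$, and (7) holds for each $h_iu$.

Let $\deg(gu)<b(D-1)$ and decompose $g$ as in (6). Then

$$\deg(g_0u)\le E+(q-1)D<q(D+1)-N=b(\delta)$$

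and

$$\deg(v_ih_iu)<b(D-1)+E<b(D).$$

Applying $C$, and then the induction hypothesis and Lemma 1(a), we obtain

$$T_u(D-1)\subseteq T_u(\delta)+\sum_iT_{h_iu}(D)\subseteq T_u(\delta)+W. \tag{8}$$

The elements of $W$ needed in (8) have degree at most $D-1$, since $T_u(D-1)$ and $T_u(\delta)$ lie in $K[z]_{D-1}$. They therefore stay in $W$ when multiplied by a variable. Lemma 1(d) with $s=D-1$, together with parts (a) and (b), now gives

$$T_u(D)\subseteq T_u(\delta+1)+W\subseteq T_u(D-1)+W.$$

A second use of (8) proves (7). For $u=1$, (7) reads $K[z]_D=W+K[z]_\delta$.

*Step 2: part* (b) *in positive characteristic.* We may assume that $r=N+1$. We may also assume that no $f_j$ is zero, since otherwise the hypothesis gives $1\in W$ directly. Set $\Delta=(N+1)d$.

By the Nullstellensatz, after repeating factors we have $f_1\cdots f_M=\sum v_ih_i$. Choose $q$ larger than every $\deg(v_ih_i)$. Call $u$ *good* if $T_u(D)\subseteq W$. By Lemma 1(d),

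$$\deg u<q(\Delta+1)\ \text{ and }\ T_u(\Delta)\subseteq W\quad\Longrightarrow\quad u\text{ is good}. \tag{9}$$

We show by downward induction that $u=\prod h_i^{\alpha_i}$ is good for all $\alpha\in\{0,\dots,q\}^{N+1}$. By Lemma 1(c), we need only treat the case where all $\alpha_i<q$ and all $h_iu$ are good.

Put $u_j=f_{j+1}\cdots f_Mu$ for $0\le j\le M$. Each $u_j$ has degree less than $q(\Delta+1)$. Since $u_0=\sum v_ih_iu$, our choice of $q$ gives
$$T_{u_0}(\Delta)\subseteq\sum_iT_{h_iu}(\Delta+1)\subseteq W.$$
So $u_0$ is good by (9). If $u_{j-1}=f_ju_j$ is good, then Lemma 1(a) and (b) give

$$f_j\,T_{u_j}(\Delta)\subseteq T_{f_j^qu_j}(\Delta+e)\subseteq T_{u_{j-1}}(D)\subseteq W.$$

By hypothesis we may cancel $f_j$, so $u_j$ is good by (9). Hence $u_M=u$ is good. The case $u=1$ yields $1\in W$.

*Step 3: characteristic zero.* Fix $N,d,r,D,e,M$ and, for Step 1, a bound on $|Z(h)|$. Describe the polynomials by their coefficients, and describe $W$ by a spanning list of $\binom{N+D}{N}$ vectors. The statements proved in Steps 1 and 2 then become first-order sentences in the language of rings. Neither $q$ nor $E$ occurs in them.

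A sentence that holds in all algebraically closed fields of positive characteristic also holds in those of characteristic zero. This is the Lefschetz principle [22, Sect. 2.2]. So both statements hold for every $K$.

*Step 4: the rest of* (a). Let $D\ge Nd$, and again put $\delta=N(d-1)$. Apply the statement of Step 1 to $W\cap K[z]_{Nd}$. It shows that each monomial of degree $Nd$ is congruent modulo $W$ to a polynomial of smaller degree. Multiplying by monomials and repeating gives $K[z]_D=W+K[z]_\delta$.

For the second assertion we use multiplication operators, as in [23]. Every class in $K[z]_D/W$ has a representative of degree at most $D-2$. Hence the rule $X_l[g]=[z_lg]$, for $\deg g<D$, defines commuting operators on this quotient. They satisfy $g(X)[1]=[g]$ for all $g\in K[z]_D$. If $g=\sum v_ih_i$ has degree at most $D$, then
$$[g]=\sum_i v_i(X)\,[h_i]=0,$$
whatever the degrees of the $v_i$. □

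**Remark 1** Part (a) holds over any field, by extension of scalars. The smallest truncated ideal containing the $h_i$ consists of the polynomials derivable in degree $D$ in the polynomial calculus [5]. Thus every system with $Z(h)=\emptyset$ has a refutation of degree at most $Nd$ in that calculus, without Boolean axioms. Likewise, every system with $Z(h)$ finite has last fall degree [13] at most $Nd$. The equations $\prod_{a=1}^d(z_l-a)=0$ over $\mathbb C$ show that $N(d-1)$ cannot be lowered in (a).

## 5 Exactness at linear order

**Theorem 2** *Let $h_1,\dots,h_r\in\mathbb R[z]_d$ and $L\in\mathcal F_k(h)$.*

(a) *Suppose that $Z(h)$ is finite and $k\ge Nd+1$. Then, on $\mathbb R[z]_{2k-2}$, the functional $L$ is integration against a probability measure on $Z(h)\cap\mathbb R^N$.*

*If in addition $\deg g\le 2k-2-2N(d-1)$ and $L(gv^2)\ge0$ for all $v\in\mathbb R[z]_{N(d-1)}$, then $g\ge0$ on the support of this measure.*

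(b) *Let $f\in\mathbb R[z]_e$ with $e\ge1$, and let $\Lambda\subset\mathbb C\setminus\mathbb R$ be finite. Suppose that each point of $Z(h)$ is a zero of $f$ or has a coordinate in $\Lambda$. If $k\ge(N+1)d+2e+1$, then $L(f^2)=0$.*

*Proof* Let $W=\mathcal K(L)\cap\mathbb C[z]_{k-1}$. If $w\in W$ has degree at most $k-2$, then (3) gives
$$L(z_lw\cdot z_l\bar w)=L(w\cdot z_l^2\bar w)=0.$$
So $W$ is a truncated ideal, and it contains the $h_i$.

(a) Let $\delta=N(d-1)$. Theorem 1(a) gives $\mathbb C[z]_{k-1}=W+\mathbb C[z]_\delta$. Since $\delta\le k-2$, it follows that
$$\operatorname{rank}M_{k-1}(L)=\operatorname{rank}M_{k-2}(L).$$
The flat extension theorem [6, 19] says that if $M_t(L)\succeq0$ has the same rank as $M_{t-1}(L)$, then $L$ is given on $\mathbb R[z]_{2t}$ by a nonnegative measure with finite support in $\mathbb R^N$. We apply it with $t=k-1$. By (2), the measure has mass one and is supported on $Z(h)$.

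Next, apply Theorem 1(a) to the truncated ideals $I(h)\cap\mathbb C[z]_D$ for large $D$. It shows that every polynomial agrees on $Z(h)$ with one of degree at most $\delta$. Taking real parts, we find for each atom a polynomial $v\in\mathbb R[z]_\delta$ that equals one there and vanishes at the other atoms. The inequality $L(gv^2)\ge0$ then gives $g\ge0$ at that atom.

(b) Let $D=k-1-e$ and
$$W_f=\{g\in\mathbb C[z]_D: fg\in W\}.$$
This is a truncated ideal containing the $h_i$. The product of $f$ and all the factors $z_l-c$, with $c\in\Lambda$, vanishes on $Z(h)$. We check that each factor can be cancelled in $W_f$.

Let $\deg g\le D-e$ and put $w=fg$. If $fg\in W_f$, then $L(w\bar w)=L(f^2g\cdot\bar g)=0$ by (3). If $(z_l-c)g\in W_f$, then
$$0=L\big((z_l-\operatorname{Re}c)^2w\bar w\big)+(\operatorname{Im}c)^2L(w\bar w).$$
Both terms are nonnegative, so again $L(w\bar w)=0$. In either case $g\in W_f$.

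Theorem 1(b) now gives $1\in W_f$, that is, $L(f^2)=0$. □

Every probability measure on the real zeros defines an element of $\mathcal F_k(h)$. So, under the hypotheses of (a), minimizing $L(f)$ over $\mathcal F_k(h)$ gives the true minimum for every $f$ of degree at most $2k-2$.

On the SOS side, a single ball constraint removes the exponential growth seen in Example 1.

**Corollary 1** *Let $h_1,\dots,h_r\in\mathbb R[z]_d$ with $Z(h)$ finite, and let $R>0$. Suppose that $f\in\mathbb R[z]_{2Nd}$ is positive at every real zero of $h$ with $\|z\|^2\le R$. Then*
$$f=\sigma_0+\sigma_1\,(R-\|z\|^2)-\lambda\sum_ih_i^2,$$
*where $\lambda\ge0$, the $\sigma_j$ are sums of squares, and each term has degree at most $2Nd+2$.*

*Proof* Let $k=Nd+1$. The polynomials of the stated form make up a convex cone in $\mathbb R[z]_{2k}$. If $f$ is not in it, some nonzero functional $L$ is nonnegative on the cone and has $L(f)\le0$.

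For monomials $w$ of degree less than $k$ we have $\sum_lL(z_l^2w^2)\le R\,L(w^2)$. If $L(1)=0$, induction shows that $M_k(L)$ has zero diagonal, so that $L=0$. Hence we may normalize $L(1)=1$, and then $L\in\mathcal F_k(h)$. Theorem 2(a), with $g=R-\|z\|^2$, gives $L(f)>0$, a contradiction. □

We return to sensor networks.

**Theorem 3** *Consider a noiseless network with finitely many complex realizations, and let $k\ge4m+1$. Up to degree $2k-2$, the solutions of* (4) *are exactly the probability measures on $\mathcal P$. In particular, the set of recovered positions is the convex hull of $\mathcal P$.*

*The finiteness hypothesis holds in each of the following cases.*

(a) *The network is generic and $\mathcal P$ is finite. This includes every generic uniquely localizable network.*

(b) *There are at least two anchors, the anchors are distinct, and all $d_{ij}>0$. Moreover, every coloring of the edges of $\mathcal G^+$ that uses exactly two colors has a cycle in which one of the colors occurs exactly once.*

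*Proof* The first assertion is Theorem 2(a) with $N=2m$ and $d=2$. The arguments for (a) and (b) come from [14] and [9], respectively, and we recall them.

(a) The Jacobian of the squared edge lengths has maximal rank at the generic point $x^{\rm true}$, and hence constant rank nearby. This rank is $2m$, for otherwise $\mathcal P$ would contain a manifold of positive dimension.

So some $2m$ squared lengths are algebraically independent over the field generated by the anchor coordinates. Each sensor coordinate then satisfies a polynomial equation whose coefficients are polynomials in these squared lengths, over that field. By genericity, the leading coefficient does not vanish at the measured values. Each coordinate therefore has finitely many possible complex values.

(b) Suppose that the complex realizations contain an irreducible curve. On this curve put
$$\zeta_{ij}^{\pm}=(x_i^1-x_j^1)\pm\sqrt{-1}\,(x_i^2-x_j^2)$$
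for each edge of $\mathcal G^+$. The product $\zeta^+_{ij}\zeta^-_{ij}$ is a nonzero constant. Some $\zeta^+_{ij}$ is nonconstant, since otherwise all positions would be constant. It therefore vanishes at some point of the smooth projective model of the curve.

Color an edge red if its $\zeta^+$ vanishes at that point, or equivalently if its $\zeta^-$ has a pole there. Color the other edges blue; these include the edges between anchors. Both $\zeta^+$ and $\zeta^-$ sum to zero around an oriented cycle. Hence no cycle has exactly one blue edge or exactly one red edge, contrary to the hypothesis. □

For noisy data we add the first-order conditions, following [25].

**Corollary 2** *Let the $d_{ij}$ be arbitrary, and let $f=p+c^Tx$ with $c\in\mathbb R^{2m}$. Suppose that $\nabla f$ has finitely many complex zeros, which holds for almost every $c$. If $k\ge6m+1$, then*
$$\min\{L(f):L\in\mathcal F_k(\nabla f)\}=\min_{x\in\mathbb R^{2m}}f(x),$$
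*and up to degree $2k-2$ the optimal $L$ are the probability measures on the global minimizers.*

*Proof* Every sensor is connected to an anchor, so $p$ grows like $\|x\|^4$. Thus $f$ attains its minimum, at a zero of $\nabla f$. Now apply Theorem 2(a) with $d=3$. The claim about $c$ holds because a polynomial map $\mathbb C^{2m}\to\mathbb C^{2m}$ has finite fibers outside a proper algebraic subset of its target. □

## 6 Accuracy of individual sensors

Gouveia and Pong [8, Theorem 3] showed for the sparse-SOS relaxation that a sensor with zero trace at a relative interior solution has the same recovered position in all solutions. For (4) at linear order, this test becomes a characterization.

**Theorem 4** *Consider a noiseless network and a sensor $i$.*

(a) *Suppose that there are finitely many complex realizations and $k\ge4m+1$. Then the following are equivalent:*

1. *$x_i=x_i^{\rm true}$ in every realization;*
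2. *$\mathrm{Tr}_i(L)=0$ for all $L\in\mathcal S_k$;*
3. *$\mathrm{Tr}_i(L)=0$ for some $L$ in the relative interior of $\mathcal S_k$;*
4. *$L(x_i)$ is the same for all $L\in\mathcal S_k$.*

(b) *In an arbitrary noiseless network, let $B$ be the set of sensors that take finitely many positions over all complex realizations. Suppose that $x_i=x_i^{\rm true}$ in every complex realization in which all sensors of $B$ have real positions. If $k\ge4m+5$, then $L(x_i)=x_i^{\rm true}$ and $\mathrm{Tr}_i(L)=0$ for all $L\in\mathcal S_k$.*

*Proof* (a) Theorem 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Evaluation at a realization belongs to $\mathcal S_k$, so $4\Rightarrow1$.

For $3\Rightarrow4$ we argue as in [8]. Given $L'\in\mathcal S_k$, both $L_\pm=L\pm\epsilon(L'-L)$ lie in $\mathcal S_k$ for small $\epsilon>0$. Then
$$0=\mathrm{Tr}_i(L)=\tfrac12\mathrm{Tr}_i(L_+)+\tfrac12\mathrm{Tr}_i(L_-)+\epsilon^2\|L'(x_i)-L(x_i)\|^2,$$
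and hence $L'(x_i)=L(x_i)$.

(b) Let $\Lambda$ be the finite set of nonreal values taken by coordinates of sensors in $B$. Apply Theorem 2(b), with $e=1$, to each coordinate of $x_i-x_i^{\rm true}$. This gives
$$0=L(\|x_i-x_i^{\rm true}\|^2)=\mathrm{Tr}_i(L)+\|L(x_i)-x_i^{\rm true}\|^2 ,$$
and both terms on the right are nonnegative. □

**Corollary 3** *Consider a generic noiseless network with at least three anchors. Suppose that, for every generic placement of its graph, sensor $i$ has the same position in all realizations. If $k\ge4m+5$, then every $L\in\mathcal S_k$ gives sensor $i$ its true position and zero trace.*

*Proof* Jordán and Tanigawa [15, Theorem 1.3] proved the following. If the edge lengths of a graph determine the distance between two vertices among real planar placements, at every generic placement, then they also determine its square among complex planar placements.

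Apply this in $\mathcal G^+$ to $i$ and each anchor. In every complex realization, $x_i$ then has the true squared distances to three noncollinear anchors. Subtracting these equations gives $x_i=x_i^{\rm true}$, so Theorem 4(b) applies. □

## 7 Examples

### 7.1 Linear order is necessary

Our first example combines Saxe's encoding of sign choices by distances [26] with Grigoriev's knapsack bound [10].

**Theorem 5** *For each odd $t\ge5$ there is a noiseless network with $m=2t$ sensors and exactly one complex realization such that, whenever $2\le k\le(m-2)/4$, some solution of* (4) *misplaces a sensor.*

*Proof* Take anchors $u_0=(0,0)$, $w_0=(0,1)$ and $a=(t/2,0)$. For $1\le j\le t$, take sensors $u_j$ and $w_j$ with true positions $(j,0)$ and $(j,1)$. Measure all distances within each set $\{u_{j-1},w_{j-1},u_j,w_j\}$, and the distance from $u_t$ to $a$.

By induction on $j$, the complex solutions of all equations but the last are
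$$u_j=(s_j,0),\qquad w_j=(s_j,1),\qquad s_j=\epsilon_1+\dots+\epsilon_j, \tag{10}$$
with $\epsilon_l=\pm1$. The last equation is $s_t(s_t-t)=0$. Since $t$ is odd, it forces all $\epsilon_l=1$.

By [10], for $2k\le t-1$ there is a linear functional $L_0$ on $\mathbb R[\epsilon]_{2k}$ with $L_0(1)=1$ that is nonnegative on squares. It vanishes on all multiples of $\epsilon_l^2-1$ and of $\sum_l\epsilon_l$ of degree at most $2k$. Composing $L_0$ with the affine substitution (10) gives $L\in\mathcal F_k(h)=\mathcal S_k$ with $L(u_t)=(0,0)\ne(t,0)$. □

### 7.2 The sparse trace test has no converse

The implication $4\Rightarrow3$ of Theorem 4(a) fails for the sparse-SOS relaxation at every order. The case $k=2$ answers the question in [8, Sect. 5].

**Theorem 6** *There is a noiseless uniquely localizable network with six sensors, one of which has the following property for every $k\ge2$. All solutions of the sparse-SOS relaxation of order $k$ give it its true position, but its trace is positive at every relative interior solution.*

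*Proof* The special sensor is $w=(X,Y)$, with true position $(0,0)$. The other sensors $u_j=(X_j,Y_j)$ have true positions $(s_j/2,a_j)$, where

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $s_j$ | $-1$ | $-1$ | $-1$ | $-1$ | $1$ |
| $a_j$ | $3/2$ | $-3/2$ | $9/4$ | $-9/4$ | $3/2$ |
| $b_j$ | $1/2$ | $-1/2$ | $7/4$ | $-7/4$ | $1/2$ |

Note that $a_j^2-b_j^2=2$. Join $u_j$ to $w$ and to the two anchors $(\pm1,(a_j+b_j)/2)$. Also join $u_1$ to $u_5$. The anchors allow $u_j$ one other position, $(s_j/2,b_j)$, which we call *flipped*.

*The recovered position of $w$ is correct.* Let $L$ be a solution and fix $j$. Let $\mathcal K$ be the space of real polynomials $g$ in $w,u_j$ with $\deg g\le2$ and $L(g^2)=0$. As in (3), $L(gg')=0$ for $g\in\mathcal K$ and any $g'$ of degree at most two in these variables.

The space $\mathcal K$ contains the polynomials of the edges from $u_j$ to $w$ and to its two anchors. Subtracting the last two shows that $\ell=X_j-s_j/2\in\mathcal K$. If $\|v-v'\|^2-\rho^2$ is one of these edge polynomials, then
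$$L(\ell^2\|v-v'\|^2)=\rho^2L(\ell^2)=0,$$
so both coordinates of $\ell\,(v-v')$ lie in $\mathcal K$. Hence $\mathcal K$ contains the product of $\ell$ with every affine function of $w,u_j$. We may therefore substitute $X_j=s_j/2$ in elements of $\mathcal K$.

Put
$$\xi_j=\frac{a_j-Y_j}{a_j-b_j},\qquad A_j=X^2+Y^2-s_jX-2a_jY,\qquad B_j=X^2+Y^2-s_jX-2-2b_jY.$$
After the substitution, the edge polynomials show that $\mathcal K$ contains $\xi_j^2-\xi_j$ and $g_j:=A_j+\xi_j(B_j-A_j)$. Since $B_j-A_j$ is affine, the identity
$$A_jB_j=g_j\,\big(B_j-\xi_j(B_j-A_j)\big)+(\xi_j^2-\xi_j)(B_j-A_j)^2$$
gives $L(A_jB_j)=0$. Moreover,
$$A_3B_3+A_4B_4-A_1B_1-A_2B_2=\tfrac{51}{2}\,Y^2 .$$
Thus $L(Y^2)=0$, and so $L(Y)=L(\xi_jY)=0$. The equations $L(g_1)=L(g_5)=0$ become
$$L(X^2)+L(X)=2L(\xi_1),\qquad L(X^2)-L(X)=2L(\xi_5).$$
Since $L((X_1-X_5)^2)=1$, the edge $u_1u_5$ gives $L((\xi_1-\xi_5)^2)=0$. Hence $L(\xi_1)=L(\xi_5)$, and $L(X)=0$. This proves that $L(w)=(0,0)$.

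Applied to evaluation at a realization, the same argument gives $w=(0,0)$, and then $g_j=0$ gives $\xi_j=0$. So the network is uniquely localizable.

*The trace of $w$ is positive.* We put a probability distribution on each pair of adjacent sensors.

- On the pair $w,u_j$, let $w$ be uniform on $\{(-1,0),(0,0),(1,0)\}$, and flip $u_j$ exactly when $w=(-s_j,0)$.
- On the pair $u_1,u_5$, flip both sensors with probability $1/3$, and otherwise neither.

All distances are respected, because $\tfrac94+b_j^2=\tfrac14+a_j^2$. Each sensor has the same marginal distribution in every pair containing it. The moments therefore define a solution of every order, and in it $w$ has trace $2/3$.

The trace is concave and nonnegative on the solution set. Being positive at one solution, it is positive throughout the relative interior. □

## 8 Conclusion and further remarks

For equations of degree at most $d$ in $N\ge2$ variables with finitely many complex solutions, the moment relaxation is exact at order $Nd+1$, whatever happens at infinity. For noiseless networks with finitely many complex realizations, the worst-case order lies between roughly $m/4$ and $4m+1$. At the upper value, the trace test identifies exactly the sensors whose positions are determined.

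The moment matrix of order $4m+1$ has $\binom{6m+1}{2m}$ rows. Our results thus describe the strength of the hierarchy and do not give a practical method for large networks.

One case is not settled. A uniquely localizable network in special position may have families of complex realizations with no real points. Theorem 4(b) handles a family on which some sensor of $B$ is nonreal, but we have no linear bound for the remaining families. Finite convergence still holds by [18]. Whether linear order suffices whenever the set of *real* solutions is finite is the natural next question.
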